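\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal Bodies of Small Height\\ in the Aerodynamic Newton Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aerodynamic Newton problem over the disc is solved in the class of all convex bodies, for every sufficiently small height. Each optimal body is the convex hull of the base and of $N$ congruent, equally spaced plane ribs. The ribs and their number are determined. This proves Wachsmuth's conjecture for these heights.
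\end{abstract}

\section{Introduction}

Newton found the convex body of revolution that meets the least resistance in a rarefied medium when its base and its height are prescribed. In 1993 Buttazzo and Kawohl \cite{BK} asked the same question without the assumption of axial symmetry. Brock, Ferone and Kawohl \cite{Brock} showed that the answer is never a body of revolution. Several candidates have been proposed since then, but to our knowledge the optimal body over the disc has not been identified for a single height (see \cite{LWZ} and the survey \cite{Survey}).

The obstacle is that the resistance is a nonconvex functional and that the convexity constraint is active on the whole optimal surface. The Euler equation does not apply, and local conditions cannot exclude a distant competitor.

In this paper we identify the optimal bodies for all small heights $M$. Such a body has the symmetry of a regular $N$-gon, where $N$ is about $2.27/M$. Its front part is a regular $N$-gon. From each side of this polygon starts a cylindrical face whose profile satisfies Newton's original equation. The face is followed by a flat triangle with a vertex on the rim of the base. The rest of the surface consists of $2N$ developable pieces that join the ribs to the rim. No symmetry or smoothness of the competing bodies is assumed.

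\section{Statement of the problem}

Let $\Omega\subset\R^2$ be the closed unit disc. Let $C_M$ be the set of closed convex functions $u$ with domain $\Omega$ such that $\inf u=0$ and $u\le M$. The problem is
\begin{equation}\label{problem}
J(u)=\int_\Omega f(|u'(x)|)\,dx\to\min,\qquad u\in C_M,\qquad f(r)=\frac1{1+r^2}.
\end{equation}
We write $a=-f'$. The following is known.

\begin{enumerate}
\item \textit{Existence and continuity.} An optimal solution exists \cite{BFK}. The functional $J$ is continuous on $C_M$ under pointwise convergence inside $\Omega$ \cite[Theorem 2]{LZ}.
\item \textit{The gap in the slopes.} If $u$ is optimal, then $|u'|\notin(0,1)$ almost everywhere \cite{BFK}.
\item \textit{Restricted classes.} Among convex hulls of the base and a horizontal set, the best set is a regular polygon \cite{LRP}. For convex hulls of the base and one vertical plane curve, Lokutsievskiy and Zelikin derived the Euler--Lagrange equation from Hessian measures \cite[Theorem 6]{LZ}. They later constructed local minima in that class \cite{LZ2}.
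\item \textit{Necessary conditions.} Plakhov \cite{P1,P2} obtained conditions on the boundary values and on the singular set of an optimal body. Certain conical parts are excluded in \cite{LWZ}. In particular, the bodies of \cite{LRP} are never optimal in $C_M$.
\item \textit{The conjecture.} Numerical solutions are given in \cite{LRO,W}. Wachsmuth \cite[Section 3]{W} conjectured that, below a certain height, the optimal body is the convex hull of the base and of $N$ rotated copies of one plane curve. The body proposed there for $M=1$ is not optimal \cite{LWZ}.
\end{enumerate}

Our proof uses results 1 and 2, and the equation in result 3. The ribbed bodies $u_{M,N}$ are defined in Section~\ref{sec:ribs}, and their resistance $J_{M,N}$ is given by \eqref{JMN}.

\begin{thm}\label{main}
There are $M_0>0$ and $K>0$ such that the following holds for $0<M<M_0$. The optimal solutions of \eqref{problem} are exactly the rotations of the functions $u_{M,N}$, where $N$ minimizes $J_{M,N}$ among the integers with
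\begin{equation}\label{range}
\Big|N-\frac{5\pi}{4\sqrt3\,M}\Big|\le K.
\end{equation}
There is one such $N$, or there are two consecutive ones. Moreover,
\[
\min_{C_M}J=\pi\Big(1-M+\frac12M^2-\frac{41}{150}M^3+O(M^4)\Big).
\]
\end{thm}

\begin{remark}
The number $M_0$ comes from continuity and compactness arguments, and we do not compute it. The theorem says nothing about heights of order one.
\end{remark}

The passage to the conjugate function is taken from \cite{LZ}. The rest is a calibration argument in the manner of Weierstrass and Hilbert. We subtract a null Lagrangian from $J$ so that the remainder is nonnegative on every convex body. Section~\ref{sec:legendre} describes the null Lagrangians, and Sections~\ref{sec:rim}--\ref{sec:front} choose them in three zones of the body. One small boundary term is left over. It is absorbed in Sections~\ref{sec:rigid} and~\ref{sec:number}.

The symbols $O(\cdot)$, $\lesssim$, $\asymp$ and $C$ involve constants that depend only on $K$. The height is always assumed to be small enough.

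\section{Ribbed bodies}\label{sec:ribs}

The equation of \cite[Theorem 6]{LZ} is
\begin{equation}\label{rib}
\psi''=\frac{2p\psi'-\psi\psi'^2-\psi}{2(\psi^2-p^2)}+\frac{2\psi\psi'^2}{1+\psi^2}.
\end{equation}
It is the Euler--Lagrange equation of $\int a(\psi)(s\psi'^2-\psi'\arcsin s)\,dp$, where $s=\sqrt{1-p^2/\psi^2}$. We need the solutions that touch the line $\psi=p$ (compare \cite{LZ2}).

\begin{lemma}
There is a smooth function $k$ on a rectangle $[0,s_0]\times[0,3/2]$ with
\[
k(0,1/c)=k_0(c):=\sqrt{\frac{3c^2-1}{3(c^2+1)}}
\]
such that the solutions of $\psi'=\rho(\psi,p):=1-s\,k(s,1/\psi)$ satisfy \eqref{rib} for $s>0$.
\end{lemma}

\begin{proof}
Put $\psi'=1-sk$ and take $s$ as the independent variable. Equation \eqref{rib} becomes the analytic system
\[
s\frac{dk}{ds}=\frac{3}{2k}(k_0^2-k^2)+O(s),\qquad s\frac{d(1/\psi)}{ds}=O(s).
\]
In the time $\log s$, the points $s=0$, $k=k_0$ form a curve of equilibria with eigenvalues $1,-3,0$. Their unstable curves depend smoothly on the equilibrium and sweep out the graph of $k$.
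\end{proof}

Let $N$ satisfy \eqref{range} and put $\e=\pi/N$. Define $\rho_0$ and $c_1$, both close to $1$, by
\begin{equation}\label{shoot}
\rho_0=2a(c_1)\rho(c_1,c_1\cos\e),\qquad
M=c_1-\rho_0\cos\e\,\Big(1+\int_1^{c_1}\frac{dr}{2a(r)}\Big).
\end{equation}
The second equation reads $M=c_1-1+\e/\sqrt3+\dots$, so $c_1$ is a smooth function of $(M,\e)$. Put $c_0=M+\rho_0\cos\e$. Then
\begin{equation}\label{levels}
c_0=1+\frac3{32}\e^2+O(\e^3),\qquad \sigma_1:=\frac{c_1-c_0}{\e}=\frac1{4\sqrt3}+O(\e),\qquad \frac M\e=5\sigma_1+O(\e).
\end{equation}
Let $\psi(0)=M$ and
\[
\psi'(p)=\begin{cases}
\rho_0,& p\le\cos\e,\\
\rho_0/\big(2a(p/\cos\e)\big),& \cos\e\le p\le c_1\cos\e,\\
\rho(\psi,p),& p\ge c_1\cos\e.
\end{cases}
\]
The last equation is used until $\psi(p)=p$, which happens at $p=1+O(\e)$. After that $\psi(p)=p$. The function $\psi$ is convex and of class $C^1$, with $\psi(\cos\e)=c_0$ and $\psi(c_1\cos\e)=c_1$.

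\begin{defn}
Let $e_\varphi=(\cos\varphi,\sin\varphi)$. The \textit{ribbed body} $u_{M,N}\in C_M$ is defined by its conjugate function:
\[
u_{M,N}^*(p)+M=\max\Big\{|p|,\ \max_j\psi(\langle p,e_{2\pi j/N}\rangle)\Big\}.
\]
\end{defn}

Thus the body is the convex hull of the rim and of the $N$ curves $\big(\rho e_{2\pi j/N},\,M+\psi^*(\rho)\big)$, $\rho_0\le\rho\le1$. The set $\{u_{M,N}^*+M\le c\}$ is the regular $N$-gon with apothem $\bar H(c)=\psi^{-1}(c)$ if $c\le c_1$. If $c\ge c_1$, it is the intersection of this polygon with the disc of radius $c$.

\section{Level curves of the Legendre transform}\label{sec:legendre}

Let $u$ be optimal and $v=u^*+M$. Since $|u'(x)|\le M/(1-|x|)$, result 2 shows that $u=0$ for $|x|\le1-M$. For $c\ge M$ let $H(c,\varphi)$ be the support function of $L_c=\{v\le c\}$. Then $H$ is concave in $c$, and
\begin{equation}\label{admissible}
H+H_{\varphi\varphi}\ge0,\qquad c-M\le H\le\min\Big\{c,\frac{c-M}{1-M}\Big\}.
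\end{equation}
Conversely, every such $H$ defines a function in $C_M$ by $u(\rho e_\varphi)=M+\sup_c(\rho H-c)$.

Average the functions $h^{-1}H(M+h(c-M),\varphi+\varphi')$ with a smooth density concentrated on $1<h<1+1/i$, $|\varphi'|<1/i$. This preserves all the properties above and makes $H$ smooth, with $H<c$. By result 1 the resistances converge as $i\to\infty$. \textit{Until Section~\ref{sec:number}, $H$ denotes one of these smooth approximations.}

Put $P=H_\varphi$, $T=H_c$ and $r=\sqrt{H^2+P^2}$. Then
\begin{equation}\label{bounds}
r<c,\qquad 1\le T\le T_*:=\frac{H}{c-M}\le\frac1{1-M}.
\end{equation}
The gradient of $u$ at the point $e_\varphi/T$ is the support point of $L_c$ in the direction $e_\varphi$, and its modulus is $r$. So the Hessian measure of $v$, apart from its atom at the origin, is $T^{-3}|H_{cc}|\,dc\,d\varphi$, and
\begin{equation}\label{JH}
J(u)=\oint\frac{d\varphi}{2T(M,\varphi)^2}+\int_M^\infty\!\!\oint f(r)\,T^{-3}|H_{cc}|\,d\varphi\,dc.
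\end{equation}

Now regard $c,H,P,T$ as independent variables, and put
\[
D=\partial_c+T\partial_H,\qquad \Theta=P\partial_H-H\partial_P,\qquad \omega=-\tfrac12\partial_Pf(r)=\frac{a(r)P}{2r}.
\]

\begin{defn}
A \textit{pair} consists of a function $R$, odd in $P$, and a function $\Phi$, even in $P$, such that $R_T=\Phi_P$. Its \textit{residuals} are
\[
\alpha=R_P,\qquad \delta=\Phi_T+f(r)T^{-3},\qquad \lambda=\Theta R-D\Phi.
\]
\end{defn}

We describe pairs for $P\ge0$ only. For a continuous, piecewise smooth pair, expanding $\frac{d}{dc}\Phi-\frac d{d\varphi}R$ by the chain rule gives
\begin{equation}\label{identity}
\int_{c'}^{c''}\!\!\oint fT^{-3}|H_{cc}|=\Big[\oint\Phi\,d\varphi\Big]_{c'}^{c''}+\int_{c'}^{c''}\!\!\oint\big(\alpha(H+H_{\varphi\varphi})+\delta|H_{cc}|+\lambda\big).
\end{equation}
We shall also use a pair equal to $(R^-,\Phi^-)$ for $H>H_0(c)$ and to $(R^+,\Phi^+)$ for $H<H_0(c)$. Then \eqref{identity} holds with the sign $\ge$, provided that
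\begin{equation}\label{wall}
I:=P(R^--R^+)+(H_0'-T)(\Phi^--\Phi^+)\ge0\quad\text{for }H=H_0(c).
\end{equation}
Indeed, if the two pairs are joined by an increasing cutoff $\chi(H-H_0)$, the only new residual is the term $\chi'I$ in $\lambda$. One then lets the width of the cutoff tend to zero.

The \textit{basic pairs} are built from two functions $\cA(c,r)$ and $S_0(c,H)$:
\begin{equation}\label{basic}
S=S_0+\int_0^P\frac{\cA H}{r^2}\,dP,\qquad R=\frac\omega T-DS-\frac{T\cA P}{r^2},\qquad \Phi=\frac{f}{2T^2}-\Theta S.
\end{equation}
Using $\Theta r=0$, $\Theta D-D\Theta=T\partial_P$ and $\Theta\omega=f_H/2$, one finds $R_T=\Phi_P$ and
\begin{equation}\label{basicres}
\delta=\lambda=0,\qquad \alpha=\frac{\omega_P}T-\frac{\cA_cH}{r^2}-\frac{T\cA_r}r.
\end{equation}
On a hypersurface $P=P_*(c,H)$ we have
\begin{equation}\label{action}
R=\frac\omega T+\cA\,D\arctan\frac{P_*}H-D\big[S(c,H,P_*)\big].
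\end{equation}

The next operation redistributes $\alpha$ along a supporting line of $L_c$. It also removes the singularity that $S_0$ causes at $P=0$.

\begin{lemma}\label{flat}
Take a basic pair, possibly with a term independent of $T$ added to $R$. Let $B(c,H,T)$ be the minimum of $R/\omega$ over an interval of positive $P$ given by $r_-(c)\le r\le r_+(c)$. Suppose that the minimum point $P_*$ is continuous and piecewise smooth, and let $r_*$ be the corresponding $r$. For $P\le P_*$ replace the pair by
\[
R=B\omega,\qquad \Phi=\Phi(P_*)-\tfrac12B_T\big(f(r)-f(r_*)\big).
\]
The result is a continuous pair. For $P\le P_*$ it satisfies $\alpha=B\omega_P$, $\delta\ge0$ and
\begin{equation}\label{flatlambda}
\lambda=\lambda_{\rm old}(P_*)+\Big[B_HP\omega+\tfrac12(TB)_Tf_H+\tfrac12(DB_T)f\Big]_{P_*}^{P}.
\end{equation}
\end{lemma}

We call this \textit{flattening}, and we call the set $P\le P_*$ the \textit{patch}.

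\begin{proof}
We have $B_T=(R_T/\omega)(P_*)$. Differentiation gives $\delta=(f(r)-f(r_*))(T^{-3}-B_{TT}/2)$. This is nonnegative because $B-1/T$ is a minimum of affine functions of $T$.

A direct computation gives \eqref{flatlambda} up to a term independent of $P$. It remains to see that $\lambda$ is continuous at $P_*$. The change of $\Phi$ vanishes there to second order. So does the change of $R$ if $P_*$ is an interior point of the interval. If $P_*$ is an end point, the change of $R$ vanishes on a surface $r=r_\pm(c)$, and $\Theta$ is tangent to this surface.
\end{proof}

\section{The zone near the rim}\label{sec:rim}

Let $c\ge c_1$. In this section
\[
s=\sqrt{1-H^2/c^2},\quad q=P/c,\quad \nu=\sqrt{s^2-q^2},\quad t=T-1,\quad \tau=\frac t{k_0s},
\]
and $a=a(c)$, $\rho=\rho(c,H)$. By \eqref{admissible} and \eqref{bounds}, $s^2+t\lesssim M$. All estimates are uniform in $c$, because $c^2f(c\,\cdot)$ and $k$ are smooth in $1/c$.

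Abel's equation $\int_0^sW(\sqrt{s^2-q^2})\,dq=s\rho^2$ has the smooth solution
\[
W(\nu)=\frac2\pi\int_0^1\partial_s(s\rho^2)\big|_{s=\nu h}\,\frac{dh}{\sqrt{1-h^2}}=1-\frac8\pi k_0\nu+O(\nu^2).
\]
Let $(R^b,\Phi^b)$ be the basic pair with $S_0=0$, $\cA^b(c,c)=-f(c)/2$ and $\cA^b_r=-arW/(2c)$.

On $r=c$ we have $\omega=as/2$ and $R^b_T=\omega(\rho^2-T^{-2})$. By \eqref{action}, $R^b$ differs there by a total derivative from $\frac a2(s/T-\arcsin s)$. Up to a factor, this is the Lagrangian of \eqref{rib} written for the inverse function $H=\psi^{-1}$. Since $R^b_T=0$ along the extremals $T=1/\rho$, the Euler--Lagrange equation shows that the value of $R^b|_{r=c}$ at $T=1/\rho$ does not depend on $H$. This value is zero for $H=c$. Hence $R^b=\omega B$ on $r=c$, where
\[
B=T(1/T-\rho)^2.
\]

Flatten this pair with $r_\pm=c$ and call the result $(\hat R,\hat\Phi)$. Formula \eqref{flatlambda} gives
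\[
\hat\lambda=\tfrac12ak_0^2\nu^2\big(2-\tau+O(s+t)\big).
\]
This has the wrong sign for large $\tau$, so there we return gradually to $\Phi^b$. The function $E=\Phi^b-\hat\Phi$ does not depend on $T$, and
\begin{equation}\label{E}
E_{qq}=ack_0\Big(s-\frac4\pi\nu+O(s^2)\Big),\qquad E=E_q=0\ \text{ for }q=s.
\end{equation}
Let $\gamma\in C^1$ vanish for $\tau\le4/3$, and let $\gamma'=\min\{\frac45(\tau-\frac43),1\}$ for $\tau\ge4/3$. Put
\[
\Gamma=k_0s\,\gamma(\tau),\qquad R^1=\hat R+\Gamma E_P,\qquad \Phi^1=\hat\Phi+\gamma'(\tau)E.
\]

\begin{lemma}\label{zone1}
The pair $(R^1,\Phi^1)$ satisfies $\alpha\ge\frac12B\omega_P\ge0$, $\delta\ge0$ and $\lambda\gtrsim a\nu^2$. Also $\Phi^1\le\Phi^b$, and $\Phi^1\to0$ as $c\to\infty$.
\end{lemma}

\begin{proof}
Let $ack_0E_0$ be the principal part of $E$ in \eqref{E}. The function $E_0$ is homogeneous of degree $3$ in $(s,q)$, and $E_{0,qq}$ increases with $q$. Hence $E_0$ is a convex function of $\nu^2$ that vanishes together with its derivative at $\nu=0$. It follows that $E_0\asymp s(s-q)^2$ and
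\[
0\le\varsigma:=\frac{2E_0}{s\nu^2}\le\frac{2E_0(s,0)}{s^3}=1-\frac8{3\pi}<0.16.
\]
In particular $E\ge0$, which gives $\delta\ge0$ and $\Phi^1\le\Phi^b$. The limit at infinity follows from $\Phi^1=O(f(c))$.

We have $\alpha=B\omega_P+\Gamma E_{PP}$, and $\Gamma=0$ for $\tau\le4/3$. For larger $\tau$, the ratio of the second term to the first is at least $-2(4/\pi-1)\gamma/(\tau-1)^2-o(1)$, which exceeds $-1/4$.

Differentiating the definition of $\lambda$ in $T$ gives $\Theta E_P=E_H-\hat\lambda_T$. Since $\hat\lambda$ is affine in $T$,
\[
\lambda=\hat\lambda|_{t\to t-\Gamma}+\Gamma E_H+P\Gamma_HE_P-D(\Gamma_TE).
\]
By the homogeneity of $E_0$ this equals
\[
\tfrac12ak_0^2\nu^2\big(2-\tau+\gamma+\varsigma(3\tau\gamma'-3\gamma-\tau^2\gamma'')+O(s+t)\big).
\]
Here $2-\tau+\gamma\ge1/24$. The factor of $\varsigma$ can be negative only if $h=\tau-4/3\in[0,5/4]$. For such $h$ and $\varsigma=0.16$, the bracket without the error term is at least $0.439-0.83h+0.464h^2>1/24$.
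\end{proof}

\section{The zone of the cylindrical faces}\label{sec:faces}

For $c_0\le c\le c_1$ we redefine $q$ and $t$ and use the scaled variables
\[
c=c_0+\e\sigma,\quad c^2-H^2=2\e^2z,\quad P=\e q,\quad T=1+\e t,\quad w=z-\frac{q^2}2=\frac{c^2-r^2}{2\e^2}.
\]
Thus $0\le\sigma\le\sigma_1$, $0\le t\le5\sigma_1+O(\e)$, $w\ge0$ and $z\lesssim1/\e$.

A bar denotes the value at the \textit{corner} of the ribbed body, that is, at $H=\bar H$, $T=\bar H'$, $P=\bar H\tan\e$. At $\e=0$,
\[
\sigma_1^2=\tfrac1{48},\quad \bar q=1,\quad \bar t=5\sigma_1-\sigma,\quad \bar w=\tfrac12(\bar t^2-\tfrac13)\in[0,\tfrac3{32}],\quad \sigma\bar t\le\tfrac1{12}.
\]
The deviations from the corner are measured by
\[
y=w-\bar w,\quad \zeta=\bar z-z,\quad \xi=t-\bar t,\quad
Y=\frac1{\e^2}\log\frac{\bar r}r\asymp y,\quad \hat\xi=\frac1\e\Big(\frac TH-\frac{\bar T}{\bar H}\Big)=\xi+O(\e|\xi|+\e|\zeta|).
\]
For the ribbed body $\hat\xi=0$. Moreover, $\zeta=0$ on the sides of the polygon $L_c$, and $y=0$ for the supporting lines through its vertices.

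In \eqref{basic} we take
\[
\cA=-\tfrac12f(r)+a(r)(c-r)-\tfrac14\e^3A(\sigma,w),\qquad S_0=-\tfrac14\e^4n(\sigma,z).
\]
For $A=0$, formula \eqref{basicres} gives
\[
\alpha=\frac{a(r)}{2rT}\Big(T-\frac Hr\Big)^2+f''(r)\Big(\frac{(c-r)T}r-\frac{P^2}{2Tr^2}\Big).
\]
We measure $\alpha$ and $\lambda$ in units of $\e^2/4$, $B$ in units of $\e^2$, $R$ and $\Phi$ in units of $\e^3/4$, and $I$ in units of $\e^4/4$. Then these quantities, with $\Phi$ taken up to a term common to all pairs, are smooth up to $\e=0$. At $\e=0$, with $D=t\partial_z-\partial_\sigma$, a basic pair has
\[
\alpha=t^2+2w-q^2-DA,\qquad R=\int_0^q\alpha\,dq-Dn,\qquad \Phi-q\Phi_q=-A+\text{(common term)}.
\]
In the patch, $\alpha=B=R(q_*)/q_*$ and
\[
\lambda=\lambda_{\rm old}(q_*)+(q_*^2-q^2)\mathcal K,\qquad \mathcal K=B_z-\tfrac12DB_t.
\]

We first construct the pair for $\e=0$. Put
\[
Z=z-\bar w=\tfrac12U^2,\qquad g(Z)=2U^4-\tfrac43U^3,\qquad d=\tfrac12(\sigma_1^2-\sigma^2),\qquad \mu=\frac{32}\pi.
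\]
The surface $Z=9/32+d$ is called the \textit{wall}. \textit{Above} the wall, that is, for larger $Z$, we take
\[
A^+=(2\bar t-4\sigma)y+b(\sigma),\qquad n=\sigma g(Z),\qquad b'=1-\bar t^2-2\bar w,\quad b(\sigma_1)=0.
\]
Then
\begin{equation}\label{Rplus}
R^+=q(\xi^2+4\sigma\xi+1-4Z)+\tfrac13q^3+m,\qquad m=g-\sigma\xi g'.
\end{equation}
We flatten this pair over the interval $q_-\le q\le q_+$, where $q_-^2=U^2-2d-1/4$ and $q_+^2=2z$.

\textit{Below} the wall we do not flatten. There we take $n=0$ and
\[
A^-=A^++\sigma\big(\Lambda(\nu)+\tfrac12\beta\nu^2\big),\qquad \nu=\sqrt{2(y-d)_+},\qquad \Lambda=\tfrac\mu3\nu^3-2\nu^2,
\]
where $\beta=\frac{64}9\big(g(\frac9{32}+d)-g(\frac9{32})\big)$. This choice of $\beta$ makes $S^-=S^+$ on the part $y\le d$ of the wall. With $\beta_1=-(\sigma\beta)_\sigma$ we have
\[
0\le\beta\le0.116,\qquad -0.116\le\beta_1\le11.5\sigma^2.
\]
At $\sigma=\sigma_1$ we get $A^-=\sigma_1\mu\nu^3/3$, which corresponds to $\cA^b$. We also get $S^+=S^b$ on $r=c$ there. The function $A^-$ is only Lipschitz, so \eqref{identity} is applied to its mollifications and passed to the limit.

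\begin{lemma}\label{limit}
Let $\e=0$ and $\vartheta=\sigma-\xi\ge0$.
\begin{enumerate}
\item[(a)] Above the wall, $R^+\gtrsim\xi^2+\zeta^2+(q-1)^2$ for $q\ge q_-$ before flattening, and $\mathcal K>0$.
\item[(b)] Below the wall, $\alpha\ge1/48$.
\item[(c)] On the wall, $I=0$ for $y\le d$, and $I\gtrsim q^2\nu^4+\vartheta\sigma\nu^2$ for $y\ge d$.
\item[(d)] Let $\sigma=\sigma_1$ and $\tau\ge4/3$. Above the wall, $(\Phi^1-\Phi^+)_q\gtrsim\min\{q,U-q\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $U\ge3/4$, $q^2\ge5/16$, $g'=8U^2-4U$, $32/3\le g''\le16$ and $-1/12\le\sigma\xi\le1/48$. Let $g^*$ be the conjugate of $g$. The bounds on $g''$ give
\[
g-4qZ\ge\tfrac1{32}(g'-4q)^2-g^*(4q),\qquad g^*(4q)\le\tfrac43+2(q-1)+\tfrac34(q-1)^2.
\]
Therefore
\[
R^+\ge q\xi^2-\sigma\xi(g'-4q)+\tfrac1{32}(g'-4q)^2+\tfrac1{12}(4q-1)(q-1)^2.
\]
The first claim follows, because $8\sigma^2\le1/6$.

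Primes on $m$ denote derivatives in $Z$. We have $m>0$, $m'\ge\frac{23}{27}g'$ and $m''\ge10$. So $R^+/q$ is strictly convex in $q$, and $q_*$ is the point of $[q_-,q_+]$ nearest to $(3m/2)^{1/3}$. Write $q=q_*$. Since $D\sigma=D\xi=-1$ and $DZ=\xi$,
\[
\mathcal K=\frac{m'}{2q}-1+\Big(\frac{2q}3-\frac m{q^2}\Big)q_z-\frac{\sigma g'Dq}{2q^2}.
\]
There are three cases.

If $q=q_-$, then $q_z=1/q$ and $Dq=-\vartheta/q$, so the last two terms are nonnegative. Also $m'\ge\frac{23}{27}(8U^2-4U)>2\sqrt{U^2-1/4}\ge2q$.

If $q=q_+$, then $q_z=1/q$, $Dq=t/q$, $U\le q\le U+1/8$ and $\sigma t\le\sigma\xi+1/12$. Hence
\[
q\mathcal K\ge\frac{m'}2-\frac q3-\frac{g-\sigma\xi g'/2+g'/24}{U^2}\ge2U^2-U+\frac1{6U}-\frac{11}{24}>0.
\]

If $q^3=3m/2$, then $2q^2Dq=\xi m'+(\xi+\sigma)g'$, and
\[
\mathcal K\ge\frac{m'}{2q}-1-\frac{g'(m'+2g')}{192q^4}.
\]
The function $m'^2-20m$ increases with $Z$. At $U=3/4$ it equals $\frac{27}{32}-2\sigma\xi+\frac{1024}9(\sigma\xi)^2>0.83$. So $(m'/q)^2\ge0.83q^{-2}+\frac{40}3q\ge10.1$. Further, $q^2\ge\max\{\frac5{16},U^2-\frac{13}{48}\}$. This implies $g'/q^3\le9.3$, the worst case being $U^2=7/12$. Thus
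\[
\mathcal K\ge3.17\Big(\frac12-\frac{9.3\cdot77}{192\cdot23}\Big)-1>0.07.
\]

(b) For $y<d$ we have $\alpha=\xi^2+4\sigma\xi+1-4y-q^2\ge1-4\sigma^2-4d-9/16>1/3$.

For $y>d$ we must add $\Lambda-\frac12\beta_1\nu^2+\vartheta\sigma(\mu\nu-4+\beta)$ to this expression for $\alpha$. Use $q^2\le9/16-\nu^2$ and $4d=1/24-2\sigma^2$, drop the term $\vartheta\sigma\beta$, and minimize over $\xi$. This gives
\[
\alpha\ge\tfrac{19}{48}-3\nu^2+\tfrac\mu3\nu^3+\sigma^2\big(-18+5\mu\nu-(\tfrac14\mu^2+6)\nu^2\big).
\]
The right side is affine in $\sigma^2$. For $\sigma=0$ it is at least $19/48-36/\mu^2>0.04$. For $\sigma^2=1/48$ it is at least $1/48+\nu(1.06-3.67\nu+3.39\nu^2)\ge1/48$.

(c) On the wall $I=q(R^--R^+)+\vartheta(\Phi^--\Phi^+)$. For $y\le d$ the difference $S^--S^+$ does not depend on $P$ and vanishes on the wall. By \eqref{basic} and \eqref{wall}, this gives $I=0$. Now let $\nu^2=9/16-q^2\ge0$.

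First let $\vartheta=0$. Then $m=\frac9{128}-\frac9{64}\beta_1\le0.087$, so $q_*=q_-=\sqrt5/4$. For $q\ge q_*$ we have $\nu\le1/2$ and
\[
R^--R^+=\int_q^{3/4}\nu^2\big(2+\tfrac12\beta_1-\tfrac\mu3\nu\big)\,dq\gtrsim\nu^4.
\]
For $q\le q_*$, the quotient $(R^--R^+)/q$ is the mean over $[0,q]$ of
\[
\tfrac9{16}-(3+\tfrac12\beta_1)\nu^2+\tfrac\mu3\nu^3-\tfrac5{48}-\tfrac4{\sqrt5}m.
\]
This function of $\nu^2$ is convex, and it increases for $\nu^2\ge11/24$. The mean of $\nu^2$ is at least $11/24$. By Jensen's inequality the quotient is at least the value at $\nu^2=11/24$. This value is $0.0110\ldots+0.0223\ldots\beta_1>0.008$.

For every $\vartheta$ the difference of the terms $\Phi_t$ has the sign of $\delta$. Therefore
\[
I_\vartheta\ge(\Phi^--q\Phi^-_q)-(\Phi^+-q\Phi^+_q)=n_z\frac{(q_*^2-q^2)_+}{2q_*}-(A^--A^+).
\]
Since $n_z\ge3\sigma/2$ and $q_*\ge\sqrt5/4$, we get
\[
I_\vartheta\ge\sigma\big(1.34(\nu^2-\tfrac14)_+-\nu^2(3.4\nu-1.94)\big).
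\]
The bracket is at least $0.24\nu^2$ for $\nu\le1/2$. For $\nu\ge1/2$ it is concave in $\nu^2$, and at $\nu=3/4$ it exceeds $0.07$. This proves (c). Note also that on the wall $m\le0.087+1.62/12$, so $q_*\le0.7$. Thus the patch stays away from $\nu=0$.

(d) Now $\tau=\sqrt3\,t/U\le5/(4U)$. Hence $U\le15/16$, $\xi\ge0$ and $U\gamma'\le1-\frac{16}{15}U\le\frac45(1-U)$. By \eqref{E} and \eqref{Rplus},
\[
|E_q|\le8\sigma_1U\min\{0.274q,\,U-q\},\qquad (\hat\Phi-\Phi^+)_q=\frac{n_z}U\min\Big\{\Big(\frac U{q_*}-1\Big)q,\ U-q\Big\}.
\]
Here $n_z\ge2\sigma_1U$. So it suffices to check that $4U\gamma'<1$ and $4\cdot0.274\,U\gamma'<U/q_*-1$. The first is clear. For the second, $q_*\le\max\{U(3U-2)^{1/3},\sqrt{U^2-1/4}\}$ gives
\[
U/q_*-1\ge\min\{1-U,\ 1/(8U^2)\}\ge\tfrac89(1-U)>0.877(1-U).\qedhere
\]
\end{proof}

These inequalities leave enough room to pass to $\e>0$. Put $\eta=\e^{1/3}$.

\begin{lemma}\label{zone2}
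There is a pair $(R^2,\Phi^2)$ for $c_0\le c\le c_1$, continuous off the wall, with nonnegative residuals. It satisfies \eqref{wall}, and $\Phi^2\ge\Phi^1$ for $c=c_1$. For $\sigma\le\sigma_2$, where $\sigma_2>0$ is a small constant,
\begin{gather}
\alpha\gtrsim\hat\xi^2+\min\{\zeta^2,|\zeta|^{3/2}\},\qquad \lambda\gtrsim\min\{Y^2,1\}\ \text{ if }\zeta\le1/8.\label{K1}
\end{gather}
If moreover $|Y|,|\zeta|\le1$, then
\begin{gather}
\lambda\gtrsim Y\ \text{ if }Y\ge C(|\zeta|+\sigma),\qquad \alpha\gtrsim\zeta\ \text{ if }\zeta\ge C(|Y|+\sigma).\label{K2}
\end{gather}
\end{lemma}

\begin{proof}
We modify the construction above in five steps, all made before flattening. Let $\chi$ be a cutoff equal to $1$ near $0$ and supported in $(-1/16,1/16)$. Let $Z'=Z-9/32-d$.
\begin{enumerate}
\item Subtract $\kappa qy^2$ from $R^+$, where $\kappa>0$ is a small constant. This adds $\kappa Hy^2$ to $\lambda$.
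\item Add $\eta(\sigma_1-\sigma)$ to $d$, and add $\eta(\sigma_1-\sigma)Z'\chi(Z')$ to $n$.
\item Add a constant to the slope of $A^+$ so that $\alpha_T=0$ at the corner for $\sigma=0$. Determine $b$ from $b(\sigma_1)=0$ and the linear differential equation which says that $\alpha=0$ at the corner.
\item Replace $\Lambda$ and $g$ by the functions for which, at $\sigma=\sigma_1$, we have exactly $\cA^-=\cA^b$, and $S^+=S^b$ on $r=c$. The function $\Lambda/\nu^2$ stays smooth.
\item Add $n_0(\sigma)+n_1(\sigma)\zeta+n_2(\sigma)\chi(Z')$ to $n$. Choose $n_1$ so that $R_T=0$ at the corner. Choose $n_0$, with $n_0(\sigma_1)=0$, so that $R=0$ at the corner. Choose $n_2$ so that $S^+=S^-$ on the part $y\le d$ of the wall.
\end{enumerate}
The conditions in steps 3--5 hold at $\e=0$, so these corrections are $O(\e)$ together with their derivatives. Step 4 gives $n_2(\sigma_1)=0$. It also gives $n_1(\sigma_1)=0$, by \eqref{action} and because $R^b_T=0$ at the corner.

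\textit{Residuals for bounded $z$.} On the surface $P=H\tan\e$, formula \eqref{action} shows that $R$, without the term of step 1, equals $\frac12a(H/\cos\e)\sin\e/T$ up to a total derivative. The function $\bar H$ is an extremal of this Lagrangian, because $a(\bar H/\cos\e)/\bar H'$ is constant. Together with $R_T=R_P=0$, this gives $R_H=0$ at the corner.

So $R$ still has a critical point with value zero at the corner. The estimates (a) and (b) of Lemma~\ref{limit} therefore persist on bounded sets of $z$. Outside the patch, $\alpha$ increases strictly with $q$, and $\alpha(q_*)\ge B\omega_P$. Hence, above the wall,
\[
\alpha\gtrsim\xi^2+\zeta^2+(y_*-y)_+,\qquad \lambda\gtrsim y^2+(y-y_*)_+,
\]
where $y_*$ is the value of $y$ at $q_*$.

The derivative $(R/\omega)_{PT}$ does not depend on $T$, and by step 3 it vanishes at the corner for $\sigma=0$. So $y_*=0$ for $\sigma=\zeta=0$ and all $T$. Near such points $\partial_\zeta y_*$ is close to $1$. This proves \eqref{K1} and \eqref{K2} for bounded $z$.

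\textit{Residuals for large $z$.} Here we put $q_*=q_+$, which agrees with the previous rule once $z$ exceeds a fixed constant. We have $\e U\lesssim\sqrt\e$. The functions $B/U^3$ and $B_t/U$ are smooth in $(\e U,1/U,\sigma,t)$, and they equal $2$ and $-8\sigma$ at $\e U=1/U=0$. Thus $\alpha\asymp U^3$. Formula \eqref{flatlambda} gives $\lambda\gtrsim Uw$.

\textit{The wall.} For $y\le d$ only step 1 contributes to $I$, and its contribution is nonnegative. Let $y>d$, and disregard the $O(\e)$ terms at first. The proof of (c) still applies after steps 1 and 2. Step 2 gives $\vartheta\ge\eta/2$ and increases $n_z$ by $\eta(\sigma_1-\sigma)$. So $I\gtrsim\eta^2\nu^2(\sigma+\nu^2)$.

The disregarded terms are $O(\e)\nu^2(\sigma+\nu^2)$. This is clear away from $\nu=0$. Near $\nu=0$ we are outside the patch. There $I$, apart from the contribution of step 1, is given by \eqref{basic} linearly in terms of $A^--A^+=O(\sigma\nu^2)$ and of integrals of its first derivatives over an interval of length $O(\nu^2)$. Since $\e\ll\eta^2$, we obtain $I\ge0$.

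\textit{The level $c=c_1$.} Below the wall, $\Phi^-=\Phi^b\ge\Phi^1$. Above the wall, $\Phi^+$, $\hat\Phi$ and $\Phi^1$ agree on $r=c$ together with their derivatives in $P$. If $q_*=q_+$, then $\Phi^+=\hat\Phi$. Otherwise $R^+_T/\omega$ increases on $[q_*,q_+]$, and so $\Phi^+_P\le\hat\Phi_P$. This settles the case $\tau\le4/3$, in which $\Phi^1=\hat\Phi$. The other case follows from (d), which is stable under our perturbations.

\textit{An additional term.} For use in the next section, we add $(G_P,G_T)$ to the flattened pair, where in unscaled units
\[
G=\chi_1(\sigma,\zeta)\,l^2h^2,\qquad l=\log_+\frac{\bar r}r,\qquad h=\frac TH-\frac{\bar T}{\bar H}.
\]
The cutoff $\chi_1$ is nonincreasing in $\zeta$. It vanishes for $\zeta\ge1/8$ and near $\sigma=\sigma_1$, and it equals $1$ for $\sigma=0$, $\zeta\le1/16$. This adds $2\chi_1l^2/H^2$ to $\delta$, and it adds
\[
2lh^2\Big(\frac{\chi_1H}{r^2}+\frac{2\chi_1}H-\frac{P^2\partial_H\chi_1}{r^2}\Big)-2l^2(\partial_c+T\partial_H)\frac{\chi_1h}H
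\]
to $\lambda$. The first summand is nonnegative. In scaled units the second is $O(\e^2Y_+^2)$, and $\alpha$ changes by $O(\e^2(1+z)\hat\xi^2)$. Both errors are absorbed by the bounds above.
\end{proof}

\section{The front part}\label{sec:front}

For $M<c\le c_0$ we use the tangent line $\tilde f(r)=1-r/2\le f(r)$, as in \cite[Section 5]{LZ}. Take the basic pair of $\tilde f$ with $\cA^3=(c-M)^2/(4r)$ and $S_0=0$:
\[
R^3=\frac{PT}{4r}\Big(\frac1T-\frac1{T_*}\Big)^2,\qquad \Phi^3=\frac{\tilde f(r)}{2T^2}+\frac r{4T_*^2}.
\]
Its residuals are $\alpha\ge0$, $\lambda=0$ and $\delta^3=(f-\tilde f)T^{-3}\ge0$. As $c\to M$, the integral $\oint\Phi^3d\varphi$ tends to the first term of \eqref{JH}.

Put $x=\varphi/\e$, and let $\e\theta$ be the polar angle of the support point of $L_c$. Then $(H+H_{\varphi\varphi})\,dx=r^2H^{-1}d\theta$. In the units of Section~\ref{sec:faces}, define
\[
X=(\Phi^3-\Phi^2)|_{c=c_0},\qquad \cE=\int_0^{\sigma_2}\!\!\oint(\alpha\,d\theta+\lambda\,dx)\,d\sigma.
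\]
Adding \eqref{identity} over the three zones, we obtain
\begin{equation}\label{lower}
4\e^{-4}J(u)\ge\oint X\,dx+\mathrm{Res},\qquad \mathrm{Res}\ge\tfrac12\cE,
\end{equation}
where $\mathrm{Res}$ is the sum of all residual integrals multiplied by $4\e^{-4}$.

For the ribbed body we have the equality
\begin{equation}\label{equality}
4\e^{-4}J_{M,N}=\oint X\,dx.
\end{equation}
To see this, apply \eqref{identity} in each open sector between two ribs. The boundary terms vanish, since $R=0$ at the ends of the sides of $L_c$. The part of the sector where $H=c$ contributes nothing, since $R=\Phi=0$ there. In the rest of the sector $H+H_{\varphi\varphi}=0$, and the other residuals vanish as follows.
\begin{itemize}
\item For $c\ge c_1$ we have $r=c$. Then $\delta=\lambda=0$ for all $T$, so the jump of $T$ at $c_1$ contributes nothing. Also $\Phi^2=\Phi^1$ at $c_1$.
\item For $c_0<c<c_1$ we have $y=\hat\xi=0$. These points lie outside the patch, because $y_*\gtrsim\zeta$ for $\hat\xi=0$, $\zeta\ge0$. So $\delta=\lambda=I=0$.
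\item For $c\le c_0$ we have $H_{cc}=0$.
\end{itemize}

At $\e=0$ the function $X$ is constant. For $\e>0$ it is not, and we must estimate it. Indeed, at $c=c_0$ we have $\cA^-=\cA^+$, while $\cA^3$ corresponds to $A=10\sigma_1w+\mathrm{const}+O(\e(1+w^2))$. Since $A^+$ has the same slope up to $O(\e)$, and $z\lesssim1/\e$, we get
\begin{equation}\label{Xcrude}
|X-X_0|\lesssim\eta(1+z)^{3/2}.
\end{equation}
Here $X_0$ is the value of $X$ at the corner.

Let $\Pi$ be the integral of $(X-X_0)\,dx$ between two neighbouring ribs of $u_{M,N}$. The term of order $\eta$ in $n$ contributes an exact differential with integral zero. Hence $\Pi=O(\e)$.

Regard $Y$ as a function of $(\sigma,\theta)$. For the ribbed body it is a $2$-periodic function $\bar Y(\theta)$, close to $(1-\theta^2)/2$ on $[-1,1]$.

\begin{lemma}\label{cell}
Let $|Y(0,\theta)-\bar Y(\theta)|\le e$ on $[-1,3]$, with $e$ small. Let $x_0$ and $x_1$ be maximum points of $Y(0,\cdot)$ near $0$ and $2$. Then $x_1-x_0=2+O(e)$ and
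\[
\int_{x_0}^{x_1}(X-X_0)\,dx\ge\Pi-C\eta e^2.
\]
\end{lemma}

\begin{proof}
Let $\e^2\phi(x)$ be the difference between $H(c_0,\e x)$ and the support function of the regular polygon. Then $|\phi|\lesssim e$, and $\phi''+\e^2\phi\ge0$ on $(0,2)$. Hence, with $\Delta=\min\{x,2-x\}$,
\begin{equation}\label{phi}
\Delta|\phi'|\lesssim e,\qquad \int_0^2|\phi'|\,dx\lesssim e.
\end{equation}
By convexity $x=O(e)$ for $|\theta|\le1/2$. At a maximum point of $Y$ we have $x=\theta$. So $x_0=O(e)$, and likewise $x_1=2+O(e)$.

Let $X_*(H,P)$ be the value of $X$ at $T=T_*$. We have $T\le T_*$ and $X_T=\delta^3-\delta^2$. If $Y\ge0$ and $\zeta\le1/16$, the additional term $G$ gives $\delta^2\ge\delta^3$, so $X\ge X_*$. At all other points of our arc $|Y|\lesssim e$ by \eqref{phi}, and so $X\ge X_*-C\e^2e^2$. It therefore suffices to treat $X_*$. The term $G$ does not contribute to $X_*$, since $\hat\xi=0$ for $T=T_*$.

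The discontinuity of $X_*$ at the wall comes, near $y=0$, from a term of the form $b_*(z)|q|$. The integral of such a term across the wall is the same for our curve and for the polygon, since $z$ is monotone there. We may thus remove it. After that, $X_*$ is of class $C^{1,1}$ for $|\zeta|\le1/32$ and near $y=0$, and its first and second derivatives are $O(\eta)$.

At $\zeta=0$ we have $T_*=\bar T$ and $B_T=0$. So $X_*=X_0$ along the whole side of the polygon. Together with step 3 of Lemma~\ref{zone2}, this gives
\[
|X_*-X_0|+|\partial_q^2X_*|\lesssim\eta(|\zeta|+Y_-)\lesssim\eta(|\Delta|+e).
\]
Thus replacing $[x_0,x_1]$ by $[0,2]$ costs $O(\eta e^2)$.

Now expand in $\phi$. The linear term vanishes. Indeed, $\partial_PX_*=0$ at the corners. Between them $X_*=(\tilde f-f)/(2T_*^2)-\Theta(S^3-S^\pm)$. The first summand vanishes to second order at $r=1$. The second satisfies the Euler equation $\partial_HX_*=\Theta\partial_PX_*$, as one sees by differentiating $\lambda=0$ in $T$. The remainder is at most
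\[
C\eta\int_0^2\big(\phi^2+|\phi\phi'|+(\Delta+e)\phi'^2\big)dx,
\]
which is $O(\eta e^2)$ by \eqref{phi} and the boundedness of $\phi'$.
\end{proof}

\section{Rigidity of the level curves}\label{sec:rigid}

Along a level curve, $x$ is a nondecreasing function of $\theta$, and
\[
\e Y_\theta=\tan\e(x-\theta),\qquad Y_\sigma=-\hat\xi,\qquad d\zeta=Hq\,dx,\qquad q\asymp\theta-x.
\]
A \textit{window} is an interval of $\theta$ of length $20$ centred at an even integer. Let $\cE_j$ be the part of $\cE$ over the $j$th window.

\begin{lemma}\label{rigid}
There is a constant $\cE_*>0$ with the following property. If $\cE_j\le\cE_*$, then on the middle interval of length $12$ of the window, $Y(0,\cdot)$ differs from a translate of $\bar Y$ by $O(\sqrt{\cE_j})$.
\end{lemma}

\begin{proof}
Write $\cE_j=\int_0^{\sigma_2}F(\sigma)\,d\sigma$, and choose $\sigma_*$ with $F(\sigma_*)\lesssim\cE_j$.

First, if $F$ and $\e$ are small, then $Y$ is uniformly close to a translate of $\bar Y$ at distance more than $1$ from the ends of the window. To prove this, take a sequence along which $F$ and $\e$ tend to zero. By \eqref{K1}, $\zeta\to0$ in $L^{3/2}$. So a subsequence converges to a function with $Y+Y'^2/2=1/2$ almost everywhere, $Y''\ge-1$ and $Y\ge-3/32$. By the second part of \eqref{K1}, the function $x=\theta+Y'$ is locally constant where $Y\ne0$. So the graph consists of arcs of the parabolas $(1-(\theta-x)^2)/2$, joined only at $Y=0$. An arc that passed below $0$ would soon violate the lower bound. This proves the claim.

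Next we make this quantitative for $\sigma=\sigma_*$. Consider a hump centred near $\theta=0$, and let $\theta_*$ be a point where $x=1$. Call $[0,\theta_*]$ a \textit{flank}; the other side of the hump is treated in the same way. Put $b=x(\theta)-x(0)$. On the flank, $Y$ differs from the profile of the supporting line at $\theta=0$ by at most $CV$, where
\[
V=\int_0^{\theta_*}b\,d\theta.
\]
On $[0,1/2]$, \eqref{K1} gives $b\lesssim F$, and then $|\zeta|\lesssim\sqrt F$. On $[1/2,\theta_*]$ we have
\begin{equation}\label{flank}
x(\theta)-x(1/2)\lesssim\zeta(\theta)-\zeta(1/2),
\end{equation}
because $q\gtrsim1$ while $x\le1/4$, and $\zeta\gtrsim1$ afterwards. Hence $V\lesssim\sqrt F$. So each hump is within $O(\sqrt F)$ of a translated hump of $\bar Y$.

By \eqref{K1}, the flank has a point with $1/16\le\zeta\le1/8$ and $|Y|\lesssim\sqrt F$. This point lies within $O(F)$ of $\theta_*$, since $\zeta\gtrsim1$ beyond it. So $Y(\theta_*)=O(\sqrt F)$, and neighbouring humps are at distance $2+O(\sqrt F)$.

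After a translation we therefore have $|Y(\sigma_*,\cdot)-\bar Y|\lesssim\sqrt{\cE_j}$. Since $Y_\sigma=-\hat\xi$, estimate \eqref{K1} shows that the $L^1$ distance from $Y(\sigma,\cdot)$ to $\bar Y$ is at most $\ell=C\sqrt{\cE_j}$ for every $\sigma\le\sigma_2$.

It remains to pass to the uniform distance $e(\sigma)$ on a period, say $[0,2]$. By convexity $e(\sigma)$ is small. Convexity also gives $\theta_*=1+O(e)$ and shows that the supporting lines at $|\theta|\le1/2$ are within $O(\ell)$ of the side of the polygon. Thus $e\lesssim\ell+V$, where $V$ is the larger of the values for the two flanks.

Put $h=\theta_*-\theta$ and $e'=e+\ell+\sigma$. Along the flank $h$ decreases and $b$ increases, and $V$ is the area under this curve. Moreover, $Y$ is comparable to $h$ up to $O(e)$, and by \eqref{flank} $\zeta$ is comparable to $b$ up to $O(\ell)$. So \eqref{K2} gives, with a large constant $C_1$,
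\[
\lambda\gtrsim h\ \text{ if }h\ge C_1(b+e'),\qquad \alpha\gtrsim b\ \text{ if }b\ge C_1(h+e').
\]
Let $(h_1,b_1)$ and $(h_2,b_2)$ be the points at which these two conditions become equalities. Then
\[
V\le\int_0^{b_1}h\,db+h_1b_2+\int_0^{h_2}b\,dh.
\]
Both integrals are $O(F)$, and $h_1b_2\lesssim h_1^2\lesssim h_1b_1+e'^2\lesssim F+e'^2$. Consequently
\[
e(\sigma)\lesssim\ell+F(\sigma)+\sigma^2.
\]
The function $e$ is Lipschitz, so $e(\sigma)\ge e(0)/2$ for $\sigma\le e(0)/C$. Integrating over this interval gives $e(0)^2\lesssim\ell\,e(0)+\cE_j+e(0)^3$. Hence $e(0)^2\lesssim\cE_j$.
\end{proof}

\section{The number of ribs}\label{sec:number}

\begin{proof}[Proof of Theorem \ref{main}]
Call a window \textit{good} if $\cE_j\le\cE_*$. There are $O(\cE)$ other windows. In the middle of each good window, mark one maximum point of $Y(0,\cdot)$ on each hump. The marked points on neighbouring humps bound \textit{cells}. Let $N'$ be the number of cells. The rest of the circle has $x$-length $O(\cE)$.

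We claim that $\int(1+z)^{3/2}dx\lesssim\cE$ over this rest. Let $\Psi=(z-C)_+^{3/2}$ with a large $C$. This is a nonincreasing function of $H$, so $\oint\Psi H_{\varphi\varphi}\,d\varphi\ge0$. Hence, on each level curve,
\[
\oint\Psi\,dx\lesssim\oint\Psi\,d\theta\lesssim\oint\alpha\,d\theta.
\]
Since $z_\sigma$ is bounded at fixed $x$, the claim follows by integration in $\sigma$.

Now combine \eqref{lower}, \eqref{equality}, \eqref{Xcrude} and Lemmas~\ref{cell} and~\ref{rigid}. The errors $O(\eta\cE)$ are absorbed by $\mathrm{Res}$, and we obtain
\begin{equation}\label{final}
4\e^{-4}\big(J(u)-J_{M,N}\big)\ge\tfrac12\mathrm{Res}+\Pi\,(N'-N).
\end{equation}
The total $x$-length is $2N$, so the same lemmas give $|N'-N|\lesssim\cE+\sqrt{N\cE}$.

\textit{Choice of $N$.} Apply \eqref{final} to the smooth approximations of an optimal solution. The upper limit of the left side is at most $0$. Since $\Pi=O(\e)$ and $N=\pi/\e$, we get $\cE\lesssim\e$ for all sufficiently close approximations. So all windows are good and $|N'-N|\lesssim1$.

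Start with the integer $N$ nearest to $5\pi/(4\sqrt3M)$, and pass to a subsequence along which $N'$ is constant. Then $N'$ satisfies \eqref{range} with an absolute constant $K$.

Repeat the whole construction with $N'$ in place of $N$. Again all windows are good. By \eqref{levels}, the level $c_0$ changes by $O(\e^3)$, so $Y$ changes by $O(\e)$ at each polar angle. The number of humps is therefore still $N'$. Now the last term of \eqref{final} vanishes, and $\mathrm{Res}\to0$. From here on we write $N$ for $N'$.

\textit{Identification of the body.} Return to the optimal solution itself. By Lemma~\ref{rigid}, $L_{c_0}$ is the regular $N$-gon with apothem $\bar H(c_0)$. The bound $\alpha\gtrsim\hat\xi^2$ was proved in the whole middle zone, so $Y$ does not depend on $\sigma$. Hence, after a rotation, the sets $L_c$ are those of $u_{M,N}$ for $c_0\le c\le c_1$. In particular $H_c=H/(c-M)$ at $c_0$. By concavity the same sets are obtained for $c\le c_0$.

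Let $c>c_1$. Note that $T(H+H_{\varphi\varphi})\,dc\,d\varphi=dp$ and $1/T=|v'|$, and that the gradients of the approximations converge almost everywhere. So Lemma~\ref{zone1} gives, in the limit, $r=c$ for almost all $(c,\varphi)$ and $|v'|=\rho(v,H)$ for almost all $p$.

The first relation says that $L_c$ is the convex hull of its points on the circle $|p|=c$. By continuity this holds for all $c\ge c_1$. Thus $L_c$ is a disc with caps cut off by chords. Each chord, of distance $H(c)$ and direction $\varphi(c)$, depends on $c$ in a locally Lipschitz way. Its normal velocity at the point with coordinate $P$ is $H'-P\varphi'$. The second relation gives $\varphi'=0$ and $H'=1/\rho(c,H)$.

So every cap grows as $c$ decreases, and its chord can be followed down to $c_1$, where it is a side of the regular polygon. Conversely, each side follows this equation until it disappears. Hence $u=u_{M,N}$. The number $N$ must then minimize $J_{M,N}$, and every minimizing $N$ gives an optimal solution.

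\textit{The resistance.} On $r=c$ we have $S^b=-\frac12f(c)\arcsin s+\frac12a(c)\int_H^cs\rho^2\,dH$. For the ribbed body, the part $c\ge c_1$ of \eqref{JH} equals $-\oint\Phi^b\,d\varphi$, taken at $c_1$ with the left derivative $T$. The remaining part consists of the front polygon and the cylindrical faces. This gives
\begin{equation}\label{JMN}
J_{M,N}=\pi f(c_1)+\frac N4\rho_0^2\sin2\e\,\Big(1+\int_1^{c_1}\!\frac{dr}{2a(r)}\Big)-Na(c_1)\!\int_{c_1\cos\e}^{c_1}\!\sqrt{1-\frac{H^2}{c_1^2}}\;\rho(c_1,H)^2\,dH.
\end{equation}
By \eqref{shoot} this is a smooth function of $(M,\e)$ near the origin. Its Taylor expansion is
\[
\frac{J_{M,N}}\pi=1-M+\frac{M^2}2-\frac{M^3}6-\frac{M\e^2}6+\frac{5\e^3}{36\sqrt3}+O(M^4+\e^4).
\]
In the range \eqref{range} we have $\e=\frac{4\sqrt3}5M+O(M^2)$. There the second derivative of the right side in $\e$ is $M/3+O(M^2)>0$. So the minimum is attained at one integer or at two consecutive integers. Substituting this value of $\e$ gives the coefficient $-41/150$.
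\end{proof}

\begin{thebibliography}{99}

\bibitem{Brock} F.~Brock, V.~Ferone, and B.~Kawohl. A symmetry problem in the calculus of variations. {\em Calc. Var. Partial Differential Equations}, 4(6):593--599, 1996.

\bibitem{Survey} G.~Buttazzo. The problem of minimal resistance, old and new. arXiv:2511.01041, 2025.

\bibitem{BFK} G.~Buttazzo, V.~Ferone, and B.~Kawohl. Minimum problems over sets of concave functions and related questions. {\em Math. Nachr.}, 173:71--89, 1995.

\bibitem{BK} G.~Buttazzo and B.~Kawohl. On Newton's problem of minimal resistance. {\em Math. Intelligencer}, 15(4):7--12, 1993.

\bibitem{LRO} T.~Lachand-Robert and \'E.~Oudet. Minimizing within convex bodies using a convex hull method. {\em SIAM J. Optim.}, 16(2):368--379, 2005.

\bibitem{LRP} T.~Lachand-Robert and M.~Peletier. Newton's problem of the body of minimal resistance in the class of convex developable functions. {\em Math. Nachr.}, 226:153--176, 2001.

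\bibitem{LWZ} L.~Lokutsievskiy, G.~Wachsmuth, and M.~Zelikin. Non-optimality of conical parts for Newton's problem of minimal resistance in the class of convex bodies and the limiting case of infinite height. arXiv:2009.12128, 2020.

\bibitem{LZ} L.~V.~Lokutsievskiy and M.~I.~Zelikin. Hessian measures in the aerodynamic Newton problem. arXiv:1709.00241, 2017.

\bibitem{LZ2} L.~V.~Lokutsievskiy and M.~I.~Zelikin. The analytical solution to Newton's aerodynamic problem in the class of bodies with vertical plane of symmetry and developable side boundary. arXiv:1905.02028, 2019.

\bibitem{P1} A.~Plakhov. A note on Newton's problem of minimal resistance for convex bodies. arXiv:1908.01042, 2019.

\bibitem{P2} A.~Plakhov. A solution to Newton's least resistance problem is uniquely defined by its singular set. arXiv:2109.14207, 2021.

\bibitem{W} G.~Wachsmuth. The numerical solution of Newton's problem of least resistance. {\em Math. Program.}, 147(1):331--350, 2014.

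\end{thebibliography}

\end{document}
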